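# Sequences and Nets in Subdifferentiation of Convex Integral Functionals

Claude

*Autonomous unpublished manuscript*

Let $f$ be a normal convex integrand on a separable Banach space, with a summable lower bound of linear growth. Without qualification conditions, subgradients of $\int_T f(t,x)\,d\mu$ are weak\* limits of nets of integrals of nearby subgradients of $f(t,\cdot)$. Working with selections of summable norm, we determine when sequences can replace the nets. The first theorem gives a necessary and sufficient condition for an individual subgradient and computes the least possible error in norm. The second shows that, for integrands lower semicontinuous in a coarser metrizable vector topology with closed unit ball, sequences always suffice exactly when the ball is convexly compact. For arbitrary integrands this means reflexivity, but the theorem also covers weak\* lower semicontinuous integrands on separable duals and integrands on $L^1$ that are lower semicontinuous in measure. The third theorem says that whenever sequences fail, the possible index sets are exactly those admitting a monotone cofinal map into $\mathbb N^{\mathbb N}$.

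*Keywords:* Normal convex integrand, subdifferential, fuzzy calculus, reflexivity, convex compactness, directed set

*Mathematics Subject Classification:* 49J52, 90C25, 46B10, 54A20

## 1. Introduction. Statements of the results.

Throughout, $X$ is a separable real Banach space with closed unit ball $B$, and $(T,\Sigma,\mu)$ is a complete $\sigma$-finite measure space with $\mu(T)>0$. By an *integrand* we mean a $\Sigma\otimes\mathcal B(X)$-measurable function $f:T\times X\to(-\infty,\infty]$ such that every $f_t=f(t,\cdot)$ is convex and lower semicontinuous, and

**(A)** there is a summable $\beta\ge0$ such that, for almost every $t$,
$$f(t,y)\ge-\beta(t)(1+\|y\|)\quad\text{for all }y\in X.$$

We put $I_f(y)=\int_Tf(t,y)\,d\mu$ and consider a point $x$ with $I_f(x)<\infty$.

A *representation* of $x^*\in X^*$ at $x$ is a net of pairs $(x_\nu(\cdot),x_\nu^*(\cdot))$, where $x_\nu(\cdot):T\to X$ is measurable and $x_\nu^*(\cdot):T\to X^*$ is weak\* measurable with summable norm, such that

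- (a) $x^*_\nu(t)\in\partial f_t(x_\nu(t))$ almost everywhere;
- (b) the weak\* integrals $x_\nu^*=\int_Tx_\nu^*(t)\,d\mu$ converge weak\* to $x^*$;
- (c) $e_\nu:=\int_T\big[f(t,x)-f(t,x_\nu(t))-\langle x_\nu^*(t),x-x_\nu(t)\rangle\big]\,d\mu\to0$.

The expression in brackets is nonnegative. Integrating the subgradient inequality shows that only elements of $\partial I_f(x)$ can have representations. We call a representation *sequential* if it is indexed by $\mathbb N=\{1,2,\dots\}$, and *tight* if in addition

- (d) $\operatorname{ess\,sup}_t\|x_\nu(t)-x\|\to0$;
- (e) $\int_T|f(t,x_\nu(t))-f(t,x)|\,d\mu\to0$ and $\int_T|\langle x_\nu^*(t),x_\nu(t)-x\rangle|\,d\mu\to0$;
- (f) $\int_T\|x_\nu^*(t)\|\,\|x_\nu(t)-u_\nu\|\,d\mu\to0$ for some $u_\nu\in X$ converging to $x$.

Our existence results produce tight representations, while the nonexistence results exclude all representations.

Ioffe [10] described $\partial I_f(x)$ by limits of this kind, with no qualification condition. In reflexive spaces he obtained sequences with norm convergence in (b). In general separable spaces he obtained nets with weak\* convergence. The same division occurs for finite sums in the work of Penot [18] and Thibault [19], and in the later results for integrals of Lopez and Thibault [16] and of Correa, Hantoute and Pérez-Aros [8]. It matters because a weak\* convergent sequence is bounded, whereas a net may carry no estimate at all. We ask when the nets are really needed and how large they must be.

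The answer depends on one number. A *decoupled sequence* consists of a bounded sequence $(u_n)$ in $X$ and uniformly bounded measurable mappings $y_n:T\to X$ such that $\|y_n(t)-u_n\|\to0$ almost everywhere. Given $x^*\in\partial I_f(x)$, its *gain* and its *radius* are
$$\gamma=\liminf_{n\to\infty}\Big[I_f(x)+\langle x^*,u_n-x\rangle-\int_Tf(t,y_n(t))\,d\mu\Big],\qquad \rho=\inf_{v\in X}\limsup_{n\to\infty}\|u_n-v\|.$$
By (A), $\gamma<\infty$. If $(u_n)$ converges in norm, Fatou's lemma gives $\gamma\le0$. A positive gain therefore comes from a lack of compactness, which $\rho$ measures. Let
$$\kappa(x,x^*)=\min\{M\ge0:\ \gamma\le M\rho\ \text{ for every decoupled sequence}\},$$
with $\kappa(x,x^*)=\infty$ if there is no such $M$.

**Theorem 1.1.** *A subgradient $x^*\in\partial I_f(x)$ has a sequential representation if and only if $\kappa(x,x^*)<\infty$. More precisely, every representation satisfies*
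$$\liminf_\nu\|x_\nu^*-x^*\|\ge\kappa(x,x^*),$$
*and if $\kappa(x,x^*)<\infty$, there is a tight sequential representation with $\|x_n^*-x^*\|\to\kappa(x,x^*)$.*

In particular, norm convergence is possible exactly when $\kappa(x,x^*)=0$.

Let now $\tau$ be a metrizable vector topology on $X$, coarser than or equal to the norm topology, in which $B$ is closed. It need not be locally convex. Boundedness will always refer to the norm. An integrand is *$\tau$-closed* if almost every $f_t$ is $\tau$-lower semicontinuous on bounded sets.

**Theorem 1.2.** *For such a topology the following are equivalent:*

- *(i) $B$ is convexly compact, that is, every decreasing sequence of nonempty $\tau$-closed convex subsets of $B$ has a common point;*
- *(ii) for every measure space and every $\tau$-closed integrand $f$, every subgradient of $I_f$ has a tight sequential representation.*

*If (i) holds and $f$ is $\tau$-closed, then $\kappa(x,x^*)\le2\|x^*\|$, and $\kappa(x,x^*)=0$ when $x^*$ is $\tau$-continuous on $B$. If (i) fails, there is a $\tau$-closed integrand with countable $T$ such that $\partial I_f(0)=X^*$ and $\kappa(0,x^*)=\infty$ for all $x^*$.*

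We order $\mathbb N^{\mathbb N}$ coordinatewise. A map from a directed set into $\mathbb N^{\mathbb N}$ is *cofinal* if every element of $\mathbb N^{\mathbb N}$ lies below one of its values.

**Theorem 1.3.** *Every $x^*\in\partial I_f(x)$ has a tight representation indexed by $\mathbb N^{\mathbb N}$, with convergence in (b) uniform on compact subsets of $X$. If $x^*$ has no sequential representation, then it has a representation indexed by a directed set $\Lambda$ if and only if there is a monotone cofinal map $\Lambda\to\mathbb N^{\mathbb N}$.*

So each subgradient falls into one of just two cases. When sequences fail, the least cardinality of an index set is the dominating number $\mathfrak d$, the least size of a cofinal subset of $\mathbb N^{\mathbb N}$. No linearly ordered index set works in that case. Indeed, a cofinal chain in $\mathbb N^{\mathbb N}$ would have a countable cofinal subset, which diagonalization rules out.

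Some comments on earlier work are in order. The equality $\kappa=0$ is a version of the decoupled, or robust, infimum conditions that are known to give norm convergence in fuzzy calculus; see [2, 13] and, for integrals, [8]. Theorem 1.1 adds the ranges $0<\kappa<\infty$ and $\kappa=\infty$. Property (f) comes from [10]. Property (d) is the case $p=\infty$ asked about there. It was obtained in [16] with additional singular functionals, and in [8, Corollary 3.8] without them when $X^*$ is separable.

The statements in [10] allow selections that are only weakly integrable. Our necessity results for infinite $T$ concern selections with summable norm. For finite sums, including the example in Corollary 1.5, the two classes coincide.

Convex compactness in spaces of measurable functions goes back to Bukhvalov and Lozanovskii [4] and was studied abstractly by Žitković [20]. Ostrovskii [17] showed that the dual of every nonreflexive space contains a convex set whose weak\* closure is not exhausted by limits of bounded nets. This is the closest antecedent known to us of the negative part of Theorem 1.2. Indexing the compact subsets of a Polish space by $\mathbb N^{\mathbb N}$ is a standard device [6], so the main point of Theorem 1.3 is necessity.

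Three choices of $\tau$ give the following characterizations. "Sequences suffice" refers to assertion (ii) of Theorem 1.2.

**Corollary 1.4.**

1. *Sequences suffice for all integrands if and only if $X$ is reflexive.*
2. *Let $Z\subset X^*$ be a separable closed $1$-norming subspace. Sequences suffice for integrands that are $\sigma(X,Z)$-lower semicontinuous on bounded sets if and only if $X=Z^*$ canonically.*
3. *Let $X$ be a separable Banach lattice which is an order ideal in $L^1$ of a finite measure. Sequences suffice for integrands that are lower semicontinuous in measure on bounded sets if and only if $X$ contains no isomorphic copy of $c_0$. In particular, they suffice for such integrands on $L^1[0,1]$.*

**Proof.** 1. Take the norm topology. Then (i) is Šmulian's criterion for reflexivity.

2. Let $\tau$ be pointwise convergence on a dense sequence $(z_j)$ in $Z$. If $X=Z^*$, then $B$ is $\tau$-compact. Conversely, let $\zeta\in Z^*$ with $\|\zeta\|\le1$. The sets
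$$\{v\in B:\ |\langle z_j,v\rangle-\zeta(z_j)|\le1/n\ \text{ for }j\le n\}$$
are nonempty by the theorems of Hahn–Banach and Goldstine. A common point of them represents $\zeta$.

3. Let $\tau$ be convergence in measure. We use two facts from [15, 1.a.7 and 1.c.4]. The norm of $X$ is order continuous, and $X$ contains no $c_0$ if and only if every norm bounded increasing sequence converges.

Suppose $v_n\in B$ and $v_n\to v$ almost everywhere. The functions $\inf_{j\ge n}|v_j|$ belong to $B$ and increase to $|v|$. If $v\in X$, order continuity gives $v\in B$, so $B$ is $\tau$-closed. If $X$ contains no $c_0$, then $v\in X$ automatically.

In the latter case, take $C_n$ as in (i) and $c_n\in C_n$. By Komlós's theorem [14], the arithmetic means of a subsequence converge almost everywhere. Omitting finitely many terms does not change the limit, which therefore belongs to every $C_n$.

If $X$ contains $c_0$, take an increasing nonconvergent sequence $(v_n)$ in $B$. The sets $\{v\in B:v\ge v_n\}$ have no common point, by order continuity. □

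Weak\* convergence cannot be improved to norm convergence in parts 2 and 3. In $\ell^1$, take the indicators of the subspaces $\{y:y_{2j}=0\ \forall j\}$ and $\{y:y_{2j}=y_{2j-1}/j\ \forall j\}$, with $x=0$ and $x^*=(1,1,\dots)$. The odd unit vectors give a decoupled sequence with $\gamma=\rho=1$. Hence $1\le\kappa\le2$.

For finite sums, the set produced by sequences has a closed description.

**Corollary 1.5.** *Let $f_1,f_2$ be closed proper convex functions on $X$, finite at $x$. Let $S(x)$ be the set of weak\* limits of sequences $x_{n1}^*+x_{n2}^*$ such that*
$$x_{ni}^*\in\partial f_i(x_{ni}),\quad x_{ni}\to x,\quad f_i(x_{ni})\to f_i(x),\quad\langle x_{ni}^*,x_{ni}-x\rangle\to0 .$$
*Then*
$$S(x)=\{z|_X:\ z\in\partial(f_1^{**}+f_2^{**})(x)\subset X^{***}\}.$$
*If $X$ is not reflexive, one can choose $f_1,f_2$, with $f_2$ the indicator of a hyperplane, so that $\partial(f_1+f_2)(0)=X^*$ and yet $\|x_{n1}^*+x_{n2}^*\|\to\infty$ whenever $x_{ni}^*\in\partial f_i(x_{ni})$ and $x_{ni}\to0$.*

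**Proof.** Put $\Psi=f_1^{**}+f_2^{**}$. Given a sequence as in the definition of $S(x)$, extend the affine minorants of $f_i$ to $X^{**}$ and add them. This gives
$$\Psi(\xi)\ge\Psi(x)+\langle\xi-x,x_{n1}^*+x_{n2}^*\rangle-o(1),\qquad\xi\in X^{**}.$$
The sums are bounded. Any weak\* cluster point of them in $X^{***}$ belongs to $\partial\Psi(x)$ and extends their limit.

Conversely, let $z\in\partial\Psi(x)$ and $x^*=z|_X$, so that $x^*\in\partial(f_1+f_2)(x)$. Take a decoupled sequence and a weak\* cluster point $\xi\in X^{**}$ of $(u_n)$. The functions $f_i^{**}$ are weak\* lower semicontinuous, and $x^*-z$ vanishes on $X$. Therefore
$$\gamma\le\Psi(x)+\langle\xi-x,x^*\rangle-\Psi(\xi)\le\|x^*-z\|\operatorname{dist}(\xi,X)\le\|x^*-z\|\rho.$$
Theorem 1.1 gives $x^*\in S(x)$.

For the example, write $X=\mathbb Re\oplus Y$ with $\|e\|=1$ and $Y$ closed. By James's theorem [12], some $\varphi\in Y^*$ of norm one does not attain its norm. Set $f_1(se+y)=-\sqrt s$ if $\|y\|\le s$, and $f_1=\infty$ otherwise. Let $f_2$ be the indicator of $H=\{se+y:\varphi(y)=s\}$. The two domains meet only at $0$.

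If $x_1^*\in\partial f_1(se+y)$, then $s>0$ and $\langle x_1^*,e+w\rangle\le-1/(2\sqrt s)$ for all $w\in B\cap Y$. If $x_2^*\in H^\perp$, then $\langle x_2^*,e+w\rangle\to0$ as $\varphi(w)\to1$. Thus $\|x_1^*+x_2^*\|\ge1/(4\sqrt s)$. □

Besides the sandwich theorem, the proofs below use three standard results.

- **Selection** [5, III.22, III.23]. If $S$ is Polish, a set in $\Sigma\otimes\mathcal B(S)$ has a measurable projection to $T$. It has a measurable selection if all its sections are nonempty.
- **The Lipschitz case** [11], [7, Theorem 2.7.2]. Suppose $\mu$ is finite, the $g_t$ are convex with a common Lipschitz constant, and $g(\cdot,y)$ is summable for every $y$. Then each element of $\partial I_g(u)$ is the integral of a weak\* measurable selection of $\partial g_t(u)$.
- **Ekeland's principle** [9], in its convex form. If $h$ is closed proper convex and $h(y)\le\inf h+\eta^2$, there is $y'$ such that $\|y'-y\|\le\eta$, $h(y')\le h(y)$, and $\partial h(y')$ contains an element of norm at most $\eta$.

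## 2. Proof of Theorem 1.1.

**1.** We first normalize the data. Choose a measurable $k>0$ with $\int_Tk\,d\mu=1$ such that $(\beta+|f(\cdot,x)|)/k$ is essentially bounded. Discard a null set, replace $d\mu$ by $k\,d\mu$, and replace $f(t,y)$ by
$$\frac{f(t,x+y)-f(t,x)}{k(t)}-\langle x^*,y\rangle .$$
A pair $(x_\nu(t),x_\nu^*(t))$ becomes $(x_\nu(t)-x,\ x_\nu^*(t)/k(t)-x^*)$. This preserves (a), the number $e_\nu$ and tightness, and it subtracts $x^*$ from $x_\nu^*$. Decoupled sequences are translated by $-x$. Their radii are unchanged, and so are their gains, by dominated convergence.

We may therefore assume that $x=0$, $x^*=0$, $\mu(T)=1$ and, for some constant $c \ge 0$,
$$f_t(0)=0,\qquad f_t(y)\ge-c(1+\|y\|),\qquad I_f\ge0. \tag{1}$$
The gain is now $\gamma=-\limsup_n\int_Tf(t,y_n(t))\,d\mu$. We write $\kappa=\kappa(0,0)$.

**2.** Take a representation and a decoupled sequence with $\gamma>0$. By (a),
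$$\int_Tf(t,y_n(t))\,d\mu\ge\int_T\langle x_\nu^*(t),y_n(t)\rangle\,d\mu-e_\nu .$$
Since $\|x_\nu^*(\cdot)\|$ is summable, dominated convergence gives, for each fixed $\nu$,
$$\limsup_{n\to\infty}\langle x_\nu^*,u_n\rangle\le e_\nu-\gamma. \tag{2}$$
Consequently, for every $v\in X$,
$$\gamma\le e_\nu-\langle x_\nu^*,v\rangle+\|x_\nu^*\|\limsup_n\|u_n-v\|.$$
If $M=\liminf_\nu\|x_\nu^*\|$ is finite, it follows that $\gamma\le M\rho$. This proves the lower estimate in the theorem. Weak\* convergent sequences are bounded, so a sequential representation forces $\kappa<\infty$.

**3.** For integers $r\ge2c+1$ put
$$f_t^r(u)=\inf_y\big(f_t(y)+r\|y-u\|\big),\qquad F_r(u)=\int_Tf_t^r(u)\,d\mu.$$
The functions $f_t^r$ are convex, $r$-Lipschitz and measurable in $t$, and
$$-c(1+\|u\|)\le f_t^r(u)\le r\|u\|. \tag{3}$$
They increase to $f_t$, so $F_r$ increases to $I_f$. For $\delta>0$ define the convex set
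$$A(\delta)=\{a\in X^*:\ \text{for some }r,\ \ \langle a,u\rangle\le F_r(u)+\delta\ \text{ for all }u\in X\}.$$

The next lemma turns elements of these sets into integrals of subgradients. It does not assume $\kappa<\infty$.

**Lemma 2.1.** *Let $0<\varepsilon_\nu\le1$, $\varepsilon_\nu\to0$ and $a_\nu\in A(\varepsilon_\nu^2)$. Then there are pairs $(x_\nu(\cdot),x_\nu^*(\cdot))$ with all properties of a tight representation except possibly (b), and numbers $|\theta_\nu|\le\varepsilon_\nu$, such that*
$$\|x_\nu^*-(1+\theta_\nu)a_\nu\|\le2\varepsilon_\nu. \tag{4}$$

**Proof.** Fix $\nu$ and write $a,\varepsilon$ for $a_\nu,\varepsilon_\nu$. Choose $r\ge(2c+1)/\varepsilon$ with $a\le F_r+\varepsilon^2$. Then $F_{2r}-a$ is at least $-\varepsilon^2$ everywhere and is nonpositive at $0$.

We apply Ekeland's principle to this function in the norm $\|y\|+|\langle a,y\rangle|$, a renorming due to Borwein [1]. We obtain $u=u_\nu$, $b\in\partial F_{2r}(u)$ and $|\theta|\le\varepsilon$ such that
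$$\|u\|+|\langle a,u\rangle|\le\varepsilon,\qquad\|b-(1+\theta)a\|\le\varepsilon,\qquad F_{2r}(u)\le\langle a,u\rangle\le F_r(u)+\varepsilon^2. \tag{5}$$
Write $b=\int_Tb(t)\,d\mu$ with $b(t)\in\partial f_t^{2r}(u)$. In particular, $\|b(t)\|\le2r$.

Consider the pairs $(y,y^*)$ satisfying
$$y^*\in\partial f_t(y),\qquad\|y^*-b(t)\|\le\varepsilon^2,\qquad f_t(y)+2r\|y-u\|\le f_t^{2r}(u)+\varepsilon^2. \tag{6}$$
To see that such pairs exist, take $y_0$ attaining the infimum in $f_t^{2r}(u)$ within $\eta^2$. For every $z$,
$$f_t(z)\ge f_t^{2r}(u)+\langle b(t),z-u\rangle\ge f_t(y_0)+\langle b(t),z-y_0\rangle-\eta^2.$$
Ekeland's principle for $f_t-b(t)$ gives $y$ and $y^*\in\partial f_t(y)$ with $\|y^*-b(t)\|\le\eta$ and
$$f_t(y)+2r\|y-u\|\le f_t^{2r}(u)+\eta^2+4r\eta.$$
For small $\eta$ this is (6).

These pairs lie in the product of $X$ and the dual ball of radius $3r$ with its weak\* topology, which is a Polish space. Let $(z_j)$ be dense in $X$. On that product, the inclusion $y^*\in\partial f_t(y)$ is equivalent to
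$$f_t(y)+\langle y^*,z_j-y\rangle\le f_t^{3r}(z_j)\quad\text{for all }j.$$
Thus (6) defines a jointly measurable set. Let $(x_\nu(t),x_\nu^*(t))$ be a measurable selection of it. Then (a) and (4) hold, and $\|x_\nu^*(t)\|\le3r$.

The last inequality in (6) and the definition of $f_t^r$ give
$$r\|x_\nu(t)-u\|\le f_t^{2r}(u)-f_t^r(u)+\varepsilon^2. \tag{7}$$
By (3), the right side is at most $2r\varepsilon+2c+1\le3r\varepsilon$. Hence $\|x_\nu(t)\|\le4\varepsilon$, which proves (d). Integrating (7) and using (5), we get
$$\int_T\|x_\nu^*(t)\|\,\|x_\nu(t)-u\|\,d\mu\le6\varepsilon^2,$$
which proves (f). Together with (4)–(6), this also gives
$$\int_Tf_t(x_\nu(t))\,d\mu\le2\varepsilon,\qquad\int_T\langle x_\nu^*(t),x_\nu(t)\rangle\,d\mu\le\langle x_\nu^*,u\rangle+6\varepsilon^2\le10\varepsilon. \tag{8}$$

For each fixed integer $s\ge2c+1$ we have $f_t(x_\nu(t))\ge f_t^s(0)-4s\varepsilon_\nu$. So the integral of the negative part of $f_t(x_\nu(t))$ is at most $-F_s(0)+4s\varepsilon_\nu$. Since $F_s(0)\to0$ as $s\to\infty$, these integrals tend to zero. The first estimate in (8) now gives $\int_T|f_t(x_\nu(t))|\,d\mu\to0$, and the second gives $e_\nu\to0$. Finally,
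$$\int_T|\langle x_\nu^*(t),x_\nu(t)\rangle|\,d\mu\le e_\nu+\int_T|f_t(x_\nu(t))|\,d\mu\to0.$$
This proves (c) and (e). □

**4.** Assume now that $\kappa<\infty$. Let $L\subset X$ be a finite dimensional subspace and let $\delta>0$. We claim that, for some $r$,
$$F_r(u)+\kappa\operatorname{dist}(u,L)\ge-\delta\quad\text{for all }u\in B. \tag{9}$$

Suppose that for every $r$ some $u_r\in B$ violates (9). Choose measurable $y_r(\cdot)$ with
$$f_t(y_r(t))+r\|y_r(t)-u_r\|\le f_t^r(u_r)+1/r.$$
By (1) and (3), $(r-c)\|y_r(t)-u_r\|\le r+2c+1$. Hence $\|y_r(t)\|\le5$. Since $F_r(u_r)<0$, we also have
$$r\int_T\|y_r(t)-u_r\|\,d\mu\le1+6c.$$
A subsequence of $(u_r,y_r(\cdot))$ is therefore decoupled. Passing to a further subsequence, we may assume that nearest points to $u_r$ in $L$ converge and that $\operatorname{dist}(u_r,L)\to d$. Then $\rho\le d$, whereas $\gamma\ge\delta+\kappa d$. This contradicts the definition of $\kappa$ and proves (9).

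**5.** The left side of (9) is convex in $u$ and nonpositive at $0$. It is therefore at least $-\delta\|u\|$ outside $B$. With the seminorm
$$q(u)=\kappa\operatorname{dist}(u,L)+\delta\|u\|,$$
we have $F_r+\delta\ge-q$ on $X$. The sandwich theorem gives $a\in X^*$ and $\lambda\in\mathbb R$ with
$$F_r+\delta\ge a+\lambda\ge-q.$$
Evaluation at $0$ gives $\lambda\ge0$, so $a\in A(\delta)$. Homogeneity gives $|a|\le q$. Thus $\|a\|\le\kappa+\delta$ and $\|a|_L\|\le\delta$.

Apply this with $\delta=n^{-2}$ and an increasing sequence of finite dimensional subspaces with dense union. We obtain $a_n\in A(n^{-2})$ converging weak\* to $0$, with $\limsup\|a_n\|\le\kappa$. Lemma 2.1 turns $(a_n)$ into a tight sequential representation with $\limsup\|x_n^*\|\le\kappa$. By Step 2, $\|x_n^*\|\to\kappa$. □

## 3. Proof of Theorem 1.2.

**1.** Assume (i). Let $f$ be $\tau$-closed, let $x^*\in\partial I_f(x)$, and take a decoupled sequence with gain $\gamma>0$ and radius $\rho$. Here we use the original, unnormalized data.

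The $\tau$-closures of $\operatorname{co}\{u_j:j\ge n\}$ are convex and lie in a fixed multiple of $B$. By (i) they have a common point $u$. Since $\tau$ is metrizable, there are finite convex combinations
$$\tilde u_n=\sum_{j\ge n}\lambda_{nj}u_j$$
that $\tau$-converge to $u$. Put $\tilde y_n=\sum_{j\ge n}\lambda_{nj}y_j$. The new sequence is decoupled, and by convexity its gain is at least $\gamma$.

For almost every $t$, the bounded sequence $\tilde y_n(t)$ $\tau$-converges to $u$. Fatou's lemma, which applies by (A), gives
$$\liminf_n\int_Tf(t,\tilde y_n(t))\,d\mu\ge I_f(u)\ge I_f(x)+\langle x^*,u-x\rangle. \tag{10}$$
Therefore
$$\gamma\le\limsup_n\langle x^*,\tilde u_n-u\rangle. \tag{11}$$
If $x^*$ is $\tau$-continuous on $B$, the right side is zero. Then no positive gain is possible, and $\kappa(x,x^*)=0$.

In general, take $v\in X$ and put $d=\limsup_n\|u_n-v\|$. Then $\limsup_n\|\tilde u_n-v\|\le d$. Since balls are $\tau$-closed, also $\|u-v\|\le d$. Taking the infimum over $v$, we get
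$$\limsup_n\|\tilde u_n-u\|\le2\rho. \tag{12}$$
By (11) and (12), $\kappa(x,x^*)\le2\|x^*\|$. Theorem 1.1 yields (ii).

**2.** Suppose (i) fails, and let $C_1\supset C_2\supset\cdots$ be nonempty $\tau$-closed convex subsets of $B$ with empty intersection. After omitting finitely many of them, we have $0\notin C_1$. Define
$$E_n=\{(sv,\lambda):\ 0\le s\le1,\ v\in C_n,\ \lambda\ge-\sqrt s\}\subset X\times\mathbb R.$$
This set is convex, because $C_n$ and $s\mapsto-\sqrt s$ are convex.

It is also closed when $X$ carries $\tau$. Indeed, suppose $(s_jv_j,\lambda_j)\in E_n$ converge to $(y,\lambda)$. We may assume $s_j\to s$, so that $\lambda\ge-\sqrt s$. If $s=0$, then $y=0$. If $s>0$, then $v_j$ $\tau$-converges to $y/s$, which belongs to $C_n$.

Hence $E_n$ is the epigraph of a $\tau$-lower semicontinuous convex function $f_n\ge-1$ with $f_n(0)=0$. Take $T=\mathbb N$, $\mu(\{n\})=2^{-n}$ and $f(n,y)=f_n(y)$.

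Suppose that some $y\ne0$ belongs to every $\operatorname{dom}f_n$. Then $y/s_n\in C_n$ with $\|y\|\le s_n\le1$. For a cluster point $s$ of $(s_n)$, the point $y/s$ belongs to all $C_n$, which is impossible. So $I_f$ is the indicator of $\{0\}$, and $\partial I_f(0)=X^*$.

Choose $c_n\in C_n$. For $0<s\le1$ put
$$u_n=sc_n,\qquad y_n(t)=sc_{\max\{n,t\}}.$$
This is a decoupled sequence with $\rho\le s$. For any $x^*$, its gain is at least $\sqrt s-s\|x^*\|$. Letting $s\to0$ shows that $\kappa(0,x^*)=\infty$. By Theorem 1.1, (ii) fails. □

**Remark.** Step 1 tolerates Lipschitz terms that are not $\tau$-lower semicontinuous. Assume (i), and suppose that on a closed ball centred at $x$ we have $f_t=g_t+h_t$, where $g_t$ is $\tau$-lower semicontinuous and $h_t$ is Lipschitz with a summable constant $\ell(t)$. Then
$$\kappa(x,x^*)\le2\|x^*\|+2\int_T\ell\,d\mu.$$
Indeed, a homothety with centre $x$ and ratio $\lambda\in(0,1)$ changes the radius to $\lambda\rho$ and leaves a gain of at least $\lambda\gamma$. So it is enough to test sequences in that ball. For these, (12) shows that the first inequality in (10) holds with an error of at most $2\rho\int_T\ell\,d\mu$.

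## 4. Proof of Theorem 1.3.

We return to the normalization (1).

**1.** Let $(z_j)$ be dense in $X$. For $\sigma\in\mathbb N^{\mathbb N}$ put
$$K_\sigma=\bigcap_{k=1}^\infty\big(\operatorname{co}\{\pm z_1,\dots,\pm z_{\sigma(k)}\}+2^{-k}B\big),\qquad\varepsilon_\sigma=1/\sigma(1).$$
The sets $K_\sigma$ are compact, convex and symmetric, and they increase with $\sigma$. Every compact subset of $X$ lies in one of them.

Fix $\sigma$ and put $\delta=\varepsilon_\sigma^2$. The open sets $\{F_r>-\delta\}$ increase and cover $X$, so one of them contains $K_\sigma$. By the sandwich theorem there are $a_\sigma\in X^*$ and $\lambda\in\mathbb R$ such that $a_\sigma+\lambda\le F_r+\delta$ on $X$ and $a_\sigma+\lambda\ge0$ on $K_\sigma$. Evaluation at $0$ gives $0\le\lambda\le\delta$. Hence $a_\sigma\in A(\delta)$ and $|a_\sigma|\le\delta$ on $K_\sigma$.

Lemma 2.1 now gives a tight representation indexed by $\mathbb N^{\mathbb N}$. By (4), its integrals converge to zero uniformly on compact sets. Composing it with a monotone cofinal map $\Lambda\to\mathbb N^{\mathbb N}$ gives a representation indexed by $\Lambda$.

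**2.** Suppose that there is no sequential representation, and take a representation indexed by $\Lambda$. By Theorem 1.1, $\kappa=\infty$. So for each $m\in\mathbb N$ there is a decoupled sequence, with points $(u_{m,n})_n$, whose gain $\gamma_m$ exceeds $4^m$ times its radius. In particular, $\gamma_m>0$. After omitting finitely many terms, we can find $v_m\in X$ with $\|u_{m,n}-v_m\|\le4^{-m}\gamma_m$ for all $n$. Put
$$w_{m,n}=\frac{2}{\gamma_m}(u_{m,n}-v_m).$$
Then $\|w_{m,n}\|\le2^{-m}$. Since $e_\nu\to0$ and $\langle x_\nu^*,v_m\rangle\to0$, inequality (2) gives
$$\limsup_\nu\ \limsup_{n\to\infty}\ \langle x_\nu^*,w_{m,n}\rangle\le-2\qquad\text{for every }m. \tag{13}$$

**3.** We combine these vectors in a gliding hump series. For $\sigma\in\mathbb N^{\mathbb N}$, let $m_1=1$ and $m_{k+1}=m_k+\sigma(k)$, and put
$$\pi(\sigma)=\sum_{k=1}^\infty w_{m_k,\sigma(k)}.$$
The series converges absolutely. The sum of its terms after the $k$-th has norm at most $2^{-\sigma(k)}$. Define
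$$Q_\nu=\{\sigma\in\mathbb N^{\mathbb N}:\ \langle x_{\nu'}^*,\pi(\sigma)\rangle\ge-1\ \text{ for all }\nu'\ge\nu\}.$$
These sets increase with $\nu$. They cover $\mathbb N^{\mathbb N}$, because $x_\nu^*\to0$ weak\*.

We claim that every coordinate is bounded on each $Q_\nu$. Otherwise, let $k$ be the first unbounded coordinate. The earlier coordinates take finitely many values, so there are $\sigma_j\in Q_\nu$ that agree in their first $k-1$ coordinates and satisfy $n_j=\sigma_j(k)\to\infty$. For a fixed $y\in X$ and a fixed $m$ we then have
$$\|\pi(\sigma_j)-y-w_{m,n_j}\|\to0.$$
Hence, for every $\nu'\ge\nu$,
$$-1\le\langle x_{\nu'}^*,y\rangle+\limsup_{n\to\infty}\langle x_{\nu'}^*,w_{m,n}\rangle.$$
The first term on the right tends to zero along $\Lambda$. This contradicts (13) and proves the claim.

We can therefore define $\phi:\Lambda\to\mathbb N^{\mathbb N}$ by
$$\phi(\nu)(k)=\max\big(\{1\}\cup\{\sigma(k):\sigma\in Q_\nu\}\big).$$
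This map is monotone because the $Q_\nu$ increase, and cofinal because they cover $\mathbb N^{\mathbb N}$. □

**Remark.** The argument also applies to the perturbation form of sequential optimality conditions, studied in reflexive spaces in [3]. Let $Y$ be a Banach space, let $\Phi$ be closed proper convex on $X\times Y$, and let $x^*\in\partial\Phi(\cdot,0)(x)$. A representation is now a net $(x_\nu^*,y_\nu^*)\in\partial\Phi(x_\nu,y_\nu)$ with $x_\nu^*\to x^*$ weak\* and
$$(x_\nu,y_\nu)\to(x,0),\qquad\Phi(x_\nu,y_\nu)\to\Phi(x,0),\qquad\langle x_\nu^*,x_\nu-x\rangle+\langle y_\nu^*,y_\nu\rangle\to0.$$
Define $\kappa$ using bounded $(u_n)$ in $X$ and $y_n\to0$ in $Y$, with $\Phi(x,0)$ and $\Phi(u_n,y_n)$ in place of $I_f(x)$ and the integral. Then Theorems 1.1 and 1.3 hold with the word "tight" omitted.

To see this, normalize as in (1), and let $F_r$ be the restriction to $X\times\{0\}$ of the $r$-Lipschitz envelope of $\Phi$. Only three points need checking. Inequality (2) follows from $y_n\to0$. In Step 4 of Section 2, approximate minimizers in the envelope lie within $O(1/r)$ of $(u_r,0)$ and form the required decoupled sequence.

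Finally, in Lemma 2.1, the sandwich theorem extends $a\in A(\varepsilon^2)$ to a functional $p$ on $X\times Y$ with $p\le\Phi+\varepsilon^2$. Ekeland's principle in the norm $\|\cdot\|+|p(\cdot)|$ gives $z$, $z^*\in\partial\Phi(z)$ and $|\theta|\le\varepsilon$ with
$$\|z\|\le\varepsilon,\qquad|\Phi(z)|\le2\varepsilon,\qquad|\langle z^*,z\rangle|\le3\varepsilon,\qquad\|z^*-(1+\theta)p\|\le\varepsilon.$$
The remaining steps are unchanged.

## References

[1] J. M. Borwein: A note on ε-subgradients and maximal monotonicity, *Pacific J. Math.* 103 (1982) 307–314.

[2] J. M. Borwein, Q. J. Zhu: Viscosity solutions and viscosity subderivatives in smooth Banach spaces with applications to metric regularity, *SIAM J. Control Optim.* 34 (1996) 1568–1591.

[3] R. I. Boţ, E. R. Csetnek, G. Wanka: Sequential optimality conditions in convex programming via perturbation approach, *J. Convex Analysis* 15 (2008) 149–164.

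[4] A. V. Bukhvalov, G. Ya. Lozanovskii: On sets closed in measure in spaces of measurable functions, *Dokl. Akad. Nauk SSSR* 212 (1973) 1273–1275.

[5] C. Castaing, M. Valadier: *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer, Berlin (1977).

[6] J. P. R. Christensen: *Topology and Borel Structure*, North-Holland, Amsterdam (1974).

[7] F. H. Clarke: *Optimization and Nonsmooth Analysis*, Wiley, New York (1983).

[8] R. Correa, A. Hantoute, P. Pérez-Aros: Sequential and exact formulae for the subdifferential of nonconvex integral functionals, arXiv:1803.05521.

[9] I. Ekeland: On the variational principle, *J. Math. Anal. Appl.* 47 (1974) 324–353.

[10] A. D. Ioffe: Three theorems on subdifferentiation of convex integral functionals, *J. Convex Analysis* 13 (2006) 759–772.

[11] A. D. Ioffe, V. L. Levin: Subdifferentials of convex functions, *Tr. Mosk. Mat. Obshch.* 26 (1972) 3–73.

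[12] R. C. James: Reflexivity and the supremum of linear functionals, *Ann. of Math.* 66 (1957) 159–169.

[13] F. Jules, M. Lassonde: Formulas for subdifferentials of sums of convex functions, *J. Convex Analysis* 9 (2002) 519–533.

[14] J. Komlós: A generalization of a problem of Steinhaus, *Acta Math. Acad. Sci. Hungar.* 18 (1967) 217–229.

[15] J. Lindenstrauss, L. Tzafriri: *Classical Banach Spaces II: Function Spaces*, Springer, Berlin (1979).

[16] O. Lopez, L. Thibault: Sequential formula for subdifferential of integral sum of convex functions, *J. Nonlinear Convex Anal.* 9 (2008) 295–308.

[17] M. I. Ostrovskii: Weak\* closures and derived sets in dual Banach spaces, *Note Mat.* 31 (2011) 129–138.

[18] J.-P. Penot: Subdifferential calculus without qualification assumptions, *J. Convex Analysis* 3 (1996) 207–219.

[19] L. Thibault: Sequential convex subdifferential calculus and sequential Lagrange multipliers, *SIAM J. Control Optim.* 35 (1997) 1434–1444.

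[20] G. Žitković: Convex compactness and its applications, *Math. Financ. Econ.* 3 (2010) 1–12.
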